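# Caching between the Two Whittle Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cache holds $M$ of $K$ contents and pays both for misses and for fetches. Owing to the fetching cost, each content has two Whittle indices at each popularity level, and the Whittle index policy ranks it by one end of the interval between them. We ask which point of this interval ought to be used. We assume that the popularities are independent stationary Markov chains unaffected by caching. We propose a *clipped index*, which stays where it is until an end of the interval pushes it. For every $K$, $M$ and discount factor, caching the contents with the largest clipped indices costs at most twice the optimum plus the cost of filling the cache once. No choice of points in the intervals guarantees a smaller factor. In contrast, the Whittle index policy can lose a factor arbitrarily close to $M+1$, even with random walk popularities and concave missing costs.

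**Keywords:** caching · restless bandits · switching costs · Whittle index · approximation guarantee

## 1 Introduction

An edge cache has to follow the popularity of its contents, but every fetch uses the backhaul. Pavamana and Singh [1] model this trade-off as a restless multi-armed bandit (RMAB) with a switching cost $d$. The state of a content is its caching status $a\in\{0,1\}$ together with its popularity $r$. So each popularity level has two Whittle indices, $w(0,r)<w(1,r)$. The Whittle index policy uses the upper one for cached contents and the lower one for the others. It performs well in the experiments of [1], where performance bounds are left open.

Using the two ends is exactly right when cache space has a constant price. In an actual cache the price of space is set by the competing contents, and it fluctuates. It is then natural to ask whether some other point of $[w(0,r),w(1,r)]$ is a better score.

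We answer this question when the popularities are independent stationary Markov chains that are oblivious to caching. Our index is updated by
$$
x(t)=\min\big\{w(1,r(t)),\ \max\{x(t-1),\,w(0,r(t))\}\big\},
$$
and the $M$ contents with the largest indices are cached. Let $v^*$ be the optimal discounted cost per slot, starting from an empty cache. We prove the following.

1. Apart from the cost of the initial fill, the clipped index policy exceeds $v^*$ by at most $\min\{v^*,\sqrt{2d(v^*+d)},\,d\sqrt{2M+2}\}$ (Theorem 1). It is thus within a factor 2, and the factor approaches 1 when $v^*$ is large compared with $d$. A variant costs at most $3v^*$ with no additive term (Corollary 1).
2. The Whittle index policy can cost nearly $(M+1)v^*$, on instances that meet all three assumptions of [1]. Moreover, no rule that picks scores from the intervals guarantees a factor below 2 (Theorem 2).

The upper bounds need no monotonicity of the costs and no mixing of the chains.

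### 1.1 Related Work

**Content Caching.** The closest work is [1], which notes that the problem is indexable for any Markov popularity that is oblivious to caching. Whittle indices have also been used to keep cached contents fresh [3].

Constant factors against the best online policy are known for paging. Lund et al. [4] gave a randomised algorithm and, for independent inter-request times, a deterministic one. Pabbaraju and Vakilian [5] improved their factors to 2 and 4, respectively. Page-dependent costs are studied in [6]. In classical paging one request arrives at a time and must be served from the cache. Here all contents generate costs at once, and a popular content may be left out at a price. On the other hand, [4,5] do not need stationarity, so neither set of results contains the other.

**Restless Multi-armed Bandit Problems.** Guarantees for index policies are mostly asymptotic in the number of arms [7,8,9] and are measured against Lagrangian relaxations [2]. Ghosh et al. [10] show that the Whittle index policy can perform poorly on indexable arms with action-dependent dynamics. Guha et al. [11] obtain half the optimal reward for their monotone bandits, also with switching costs. For rested arms with switching costs, the pair of indices appears in [12], and no index policy is optimal in general [13]. We know of no earlier constant-factor guarantee for an index policy in the model of [1].

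We borrow several ideas. Writing a cost as a running charge plus a nonnegative excess is Weber's prevailing charge argument [14]. The single content equations are discrete-time relatives of known links between optimal switching, doubly reflected equations and singular control [15,16]. Clipping a variable between two moving bounds is the update of lazy capacity provisioning [17]. Our contribution is to rank competing arms by such a variable and to analyse the resulting system.

*Organisation.* Section 2 presents the model. Section 3 introduces the clipped index policy and bounds its cost. Section 4 gives the negative results, and Section 5 lists open questions. The proofs are in the appendices.

## 2 System Model and Caching Problem

### 2.1 System Model

There are $K$ contents of equal size, and the cache holds $M$ of them, where $1\le M<K$. In slot $t$ the controller sees the popularities $r_i(t)$ and chooses $a_i(t)\in\{0,1\}$ with $\sum_i a_i(t)\le M$.

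**Costs.** Leaving Content $i$ out costs $c_i(r_i(t))\ge0$. Fetching a content costs $d>0$.

**Content Popularity.** We make the following assumption throughout.

**Assumption 1.**

1. The processes $(r_i(t))_{t\in\mathbb Z}$ are independent Markov chains on countable sets. Their transition operators $T_i$ do not depend on the caching actions.
2. Each chain is stationary, and $\mathbb E\,c_i(r_i(0))<\infty$.

This is the setting of [1, Section 5], started in steady state and with popularity indexed by the slot in which it is acted upon. There $c_i=T_iC_i$ for a missing cost $C_i$. The main example in [1] is the *reflected random walk* on $\mathbb Z_+$,
$$
Tg(r)=p\,g(r+1)+q\,g((r-1)^+)+(1-p-q)\,g(r).
$$
For $p<q$ its stationary law is geometric with ratio $p/q$.

### 2.2 Optimal Caching Problem

Let $\mathcal F_t$ be generated by all popularities up to slot $t$ and by an independent random seed. A policy $\pi$ chooses $a(t)$ measurably with respect to $\mathcal F_t$. The cache starts empty, so $a(-1)=0$. For a discount factor $\beta\in(0,1)$, define
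$$
J_i(a_i)=\mathbb E\sum_{t\ge0}\beta^t\Big[(1-a_i(t))\,c_i(r_i(t))+d\,\big(a_i(t)-a_i(t-1)\big)^+\Big].
$$
The cost per slot of $\pi$ is $v^\pi=(1-\beta)\sum_iJ_i(a_i)$, and $v^*=\inf_\pi v^\pi$. We write $v^\pi=v^\pi_{\rm miss}+v^\pi_{\rm fetch}$ for its two parts. In these units, filling the cache at time $0$ costs $(1-\beta)Md$.

## 3 Clipped Index Policy

We first use the clipped index to rewrite the cost of an arbitrary policy, which yields a lower bound on $v^*$. We then compare the clipped index policy with this bound by counting how often the indices cross the boundary of the cache.

### 3.1 Single Content Caching Problem

We omit the index $i$. Consider one content that pays a penalty $\lambda$ in each slot in which it is cached, and let $V_\lambda(a,r)$ be its optimal discounted cost. The Whittle index $w(a,r)$ is the least $\lambda$ at which not caching is optimal in state $(a,r)$. Write $[z]_0^d=\min\{d,\max\{z,0\}\}$, and set
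$$
D_\lambda(r)=V_\lambda(0,r)-V_\lambda(1,r),\qquad G_\lambda=c-\lambda+\beta TD_\lambda,\qquad H_\lambda f=[c-\lambda+\beta Tf]_0^d .
$$

**Lemma 1.**

1. $D_\lambda=[G_\lambda]_0^d$, and $G_\lambda(r)$ is continuous and strictly decreasing in $\lambda$.
2. $w(0,r)$ and $w(1,r)$ are the roots of $G_\lambda(r)=d$ and $G_\lambda(r)=0$, respectively. Also, $w(0,r)<w(1,r)$ and $c(r)\le w(1,r)\le c(r)+d$.
3. Let $f\ge0$. If $H_\lambda f\le f$, then $w(1,r)\le\lambda$ wherever $f(r)=0$. If $H_\lambda f\ge f$, then $w(0,r)\ge\lambda$ wherever $f(r)=d$.

*Proof.* See Appendix A.

**Definition 1.** (*Interval Policies*) An interval policy gives each Content $i$, by any nonanticipative rule, a score in $[w_i(0,r_i(t)),\,w_i(1,r_i(t))]$. It caches the $M$ contents with the highest scores, possibly omitting those whose scores are not positive.

The Whittle index policy of [1] is the interval policy that uses the scores $w_i(a_i(t-1),r_i(t))$ and makes this omission. We denote its cost by $v^W$.

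### 3.2 The Clipped Index

Let $\Phi_r(z)=\min\{w(1,r),\max\{z,w(0,r)\}\}$. This map is continuous and nondecreasing, and it sends $[0,\infty)$ into itself. Hence, as in Loynes' construction [18], $\Phi_{r(t)}\circ\cdots\circ\Phi_{r(t-n)}(0)$ is nondecreasing in $n$. It is at most $c(r(t))+d$.

**Definition 2.** (*Clipped Index*) The clipped index $x(t)$ is the limit of this sequence as $n\to\infty$.

The clipped index is nonnegative and integrable, and it depends only on the content's own past. The pair $(r(t),x(t))$ is stationary, and $x(t)=\Phi_{r(t)}(x(t-1))$.

**Definition 3.** (*Clipped Index Policy*) Order the *keys* $\xi_i(t)=(x_i(t),i)$ lexicographically, so that different contents never tie. Let $S(t)$ be the set of the $M$ contents with the largest keys. The clipped index policy caches $S(t)$ in each slot $t\ge0$. We denote its cost by $v^{\rm cl}$.

*Remark 1.* The policy stores one number per content, and its ranking does not depend on $M$. If the past has not been recorded, one can draw each $x_i(0)$ independently from its conditional law given $r_i(0)$. By the Markov property this leaves the cost unchanged.

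Define $y(t)=G_{x(t)}(r(t))$.

**Lemma 2.** We have $0\le y(t)\le d$. Further, $y(t)=d$ if $x(t)>x(t-1)$, and $y(t)=0$ if $x(t)<x(t-1)$. Finally,
$$
c(r(t))=x(t)+y(t)-\beta\,\mathbb E[y(t+1)\mid\mathcal F_t]. \tag{1}
$$

*Proof.* See Appendix B.

### 3.3 A Lower Bound on the Optimal Cost

For an arbitrary policy, define the *excess* of a content in slot $t$ by
$$
e(t)=(d-y(t))\,\big(a(t)-a(t-1)\big)^++y(t)\,\big(a(t-1)-a(t)\big)^+\ \in[0,d].
$$
By Lemma 2, a fetch has no excess when the index has just risen. An eviction has none when the index has just fallen.

**Lemma 3.** For every policy and every content,
$$
J(a)=\mathbb E\,y(0)+\mathbb E\sum_{t\ge0}\beta^t\big[(1-a(t))\,x(t)+e(t)\big]. \tag{2}
$$
Consequently,
$$
v^*\ \ge\ \ell:=(1-\beta)\sum_i\mathbb E\,y_i(0)+\mathbb E\sum_{i\notin S(0)}x_i(0).
$$

*Proof.* See Appendix C.

*Remark 2.* The bound $\ell$ respects the capacity in every slot. Whittle's relaxation respects it only on average and cannot certify any constant factor. For instance, take $K=2$ and $M=1$, with missing costs that are constant in time and equal to $0$ or $1$ according to independent fair coins. The relaxed cost is at most $(1-\beta)d$, whereas $v^*\ge1/4$.

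### 3.4 Performance of the Clipped Index Policy

Let $\theta_i$ be the $M$-th largest of the keys $\xi_j(0)$, $j\ne i$. Then $i\in S(0)$ if and only if $\xi_i(0)>\theta_i$. The important point is that $\theta_i$ is independent of the whole trajectory of Content $i$. Define the missing rate, the fetching rate and the crossing rate by
$$
m=\mathbb E\sum_{i\notin S(0)}c_i(r_i(0)),\qquad h=\mathbb E\,|S(1)\setminus S(0)|,\qquad u=\sum_i\mathbb P\big(\xi_i(0)<\theta_i<\xi_i(1)\big).
$$

**Lemma 4.** We have $m+\beta du\le\ell$, $\ h\le2u$ and $u\le M$.

*Proof.* See Appendix D.

So $\ell$ pays for all the misses and for at least half of the fetches after time $0$. When there are many crossings in a slot, the upward and downward ones largely cancel and few changes carry any excess.

**Lemma 5.** Under the clipped index policy, $\mathbb E\sum_ie_i(1)\le d\sqrt{2u+2}$.

*Proof.* See Appendix E.

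**Theorem 1.** Under Assumption 1, for all $K>M\ge1$, $d>0$ and $\beta\in(0,1)$,
$$
v^{\rm cl}\ \le\ v^*+\min\Big\{v^*,\ \sqrt{2d(v^*+d)},\ d\sqrt{2M+2}\Big\}+(1-\beta)Md .
$$

*Proof.* See Appendix F.

Two modifications of the policy give further guarantees.

**Corollary 1.** Under Assumption 1 the following hold.

1. If the clipped indices are computed with fetching cost $2d$, then the true cost of the resulting policy is at most $v^\pi_{\rm miss}+2v^\pi_{\rm fetch}+(1-\beta)Md$ for every policy $\pi$.
2. Suppose that the clipped index policy is changed to keep each Content $i$ out until the first slot $t\ge0$ with $w_i(0,r_i(t))>0$. Then its cost is at most $\min\{v^{\rm cl},3v^*\}$.

*Proof.* See Appendix F.

## 4 Performance of the Whittle Index Policy

Call an instance a *random walk instance* if it satisfies Assumption 1 and each content has the following form. Its popularity is a reflected random walk with $0<p_i<q_i$ and $p_i+2q_i\le1$. Its cost is $c_i=T_iC_i$, where $C_i(r)=\alpha_i+B_i\mathbf 1\{r\ge1\}$ and $\alpha_i,B_i\ge0$.

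These instances satisfy Assumptions 1–3 of [1]. Indeed, the dynamics do not depend on the action, $C_i$ is nondecreasing and concave, and the third assumption reduces to $(p_i+2q_i-1)B_i\le0$.

**Theorem 2.** Fix $M\ge1$ and $A\ge0$.

1. For each $\kappa\in(0,M+1)$ there is a random walk instance with $K=M+1$ in which $v^W>\kappa v^*+A(1-\beta)Md$.
2. For each $\kappa\in(0,2)$ there is a random walk instance with $K=M+1$ in which every interval policy $\pi$ has $v^\pi>\kappa v^*+A(1-\beta)Md$.

*Proof.* See Appendix G.

The term containing $A$ shows that an allowance for the initial fill does not help. By Theorem 1 and the second part, the best factor attainable by an interval policy, with such an allowance, is exactly 2 for every $M$.

The first part uses one bursty content and $M$ regular contents of nearly equal value. During a burst one regular content has to stay out. The Whittle index policy exchanges it whenever an arbitrarily small lasting gain appears, although the gain ends with the burst. We arrange that all $M$ regular contents take a turn outside the cache in a typical burst.

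## 5 Conclusion

For independent stationary popularities that are oblivious to caching, the ends of the Whittle interval can lose a factor linear in the cache size. The clipped index loses a factor of at most 2 beyond the initial fill, and this is the best that any point of the interval can guarantee.

Our analysis does not cover popularity that responds to caching, content-dependent fetching costs, or an arbitrary initial popularity. We also do not know whether $M+1$ is the exact worst case of the Whittle index policy.

## A Proof of Lemma 1

The function $V_\lambda$ is bounded, since $c\ge0$ and caching forever costs at most $d+\lambda/(1-\beta)$. With $Q=\lambda+\beta TV_\lambda(1,\cdot)$, Bellman's equation reads
$$
V_\lambda(a,\cdot)=Q+\min\{G_\lambda,\ d(1-a)\}.
$$
The first term of the minimum corresponds to not caching. Subtracting the two equations gives $D_\lambda=[G_\lambda]_0^d=H_\lambda D_\lambda$.

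The map $H_\lambda$ is a monotone $\beta$-contraction on bounded functions. It is nonincreasing and 1-Lipschitz in $\lambda$. Hence $D_\lambda$ is nonincreasing and continuous in $\lambda$. So $G_\lambda(r)$ decreases strictly and continuously from $+\infty$ to $-\infty$, which proves the first part.

Not caching is optimal exactly when $G_\lambda(r)\le d(1-a)$. Together with $0\le D_\lambda\le d$, this gives the second part.

For the third part, note that $H_\lambda^nf\to D_\lambda$, because $H_\lambda f$ is bounded. If $H_\lambda f\le f$, monotonicity gives $D_\lambda\le f$. Then $G_\lambda(r)\le0$ wherever $f(r)=0$. If $H_\lambda f\ge f$, then $D_\lambda\ge f$, and so $G_\lambda(r)\ge d$ wherever $f(r)=d$. ∎

## B Proof of Lemma 2

Write $r=r(t)$ and $z=x(t-1)$. There are three cases.

1. If $z<w(0,r)$, then $x(t)=w(0,r)>z$, $\ y(t)=d$ and $G_z(r)>d$.
2. If $z>w(1,r)$, then $x(t)=w(1,r)<z$, $\ y(t)=0$ and $G_z(r)<0$.
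3. Otherwise $x(t)=z$ and $y(t)=G_z(r)\in[0,d]$.

This proves the first claims. It also shows that $y(t)=D_{x(t-1)}(r(t))$ in every case. Since $x(t)$ is $\mathcal F_t$-measurable,
$$
\mathbb E[y(t+1)\mid\mathcal F_t]=TD_{x(t)}(r(t)).
$$
Substituting this into the definition of $G_{x(t)}(r(t))$ gives (1). ∎

## C Proof of Lemma 3

Multiply (1) by $\beta^t(1-a(t))$, which is $\mathcal F_t$-measurable. Take expectations and sum over $t$. Since $y$ is bounded and $a(-1)=0$,
$$
\sum_{t\ge0}\beta^t(1-a(t))\big(y(t)-\beta y(t+1)\big)=y(0)+\sum_{t\ge0}\beta^t\,y(t)\big(a(t-1)-a(t)\big).
$$
Adding the fetching costs gives (2).

Every feasible $a(t)$ leaves out at least $K-M$ contents, and the indices are nonnegative. Therefore
$$
\sum_i(1-a_i(t))\,x_i(t)\ \ge\sum_{i\notin S(t)}x_i(t).
$$
Sum (2) over the contents, drop the excesses and use stationarity. This gives $v^\pi\ge\ell$ for every $\pi$. ∎

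## D Proof of Lemma 4

For a fixed threshold $s$, the events $\{\xi_i(0)<s\}$ and $\{\xi_i(1)<s\}$ have equal probabilities. As $\theta_i$ is independent of Content $i$,
$$
\mathbb P\big(\xi_i(0)<\theta_i<\xi_i(1)\big)=\mathbb P\big(\xi_i(1)<\theta_i<\xi_i(0)\big). \tag{3}
$$
The event on the right implies $i\in S(0)$. Summing over $i$ gives $u\le M$.

*Misses.* Fix a content and a threshold $s$, and let $z(t)=\mathbf 1\{\xi(t)<s\}$. If $z(0)-z(1)=1$, the index has risen and $y(1)=d$. If $z(0)-z(1)=-1$, it has fallen and $y(1)=0$. By stationarity,
$$
\mathbb E[z(0)y(1)]=\mathbb E[z(0)y(0)]+d\,\mathbb P\big(z(0)=1,\,z(1)=0\big).
$$
Multiplying (1) at $t=0$ by $z(0)$ and taking expectations therefore gives
$$
\mathbb E[z(0)\,c(r(0))]+\beta d\,\mathbb P\big(z(0)=1,\,z(1)=0\big)=\mathbb E\big[z(0)\big(x(0)+(1-\beta)y(0)\big)\big].
$$
By independence we may substitute $s=\theta_i$ for Content $i$. Summing over $i$, we obtain
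$$
m+\beta du=\mathbb E\sum_{i\notin S(0)}\big(x_i(0)+(1-\beta)y_i(0)\big)\le\ell .
$$

*Fetches.* Replace $\xi_i(0)$ by $\xi_i(1)$ for $i=1,\dots,K$, one content at a time, and follow the set of the $M$ largest keys. Step $i$ changes this set only if Content $i$ enters or leaves it, and then by a single exchange.

This happens when the key of Content $i$ crosses the $M$-th largest of the keys $\xi_j(1)$, $j<i$, and $\xi_j(0)$, $j>i$. That threshold is independent of Content $i$. It has the same law as $\theta_i$, because the contents are independent and stationary. By (3), the expected total number of exchanges is $2u$. It bounds $h$. ∎

## E Proof of Lemma 5

Let $\tilde S=\{i:\xi_i(1)>\theta_i\}$ and $Z=|\tilde S|-M$. We prove two assertions, which together with the Cauchy–Schwarz inequality give the lemma.

**(a)** *At most $|Z|$ contents have $e_i(1)>0$.*

Let $\theta^+$ and $\theta^-$ be the $M$-th and $(M+1)$-th largest keys at time $0$. Then $\theta_i=\theta^-$ for $i\in S(0)$, and $\theta_i=\theta^+$ otherwise.

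Suppose that $i$ is evicted with positive excess. Its index has not fallen, so $\xi_i(1)\ge\xi_i(0)\ge\theta^+$ and $i\in\tilde S\setminus S(1)$. Every $j\in S(1)$ has $\xi_j(1)>\xi_i(1)\ge\theta_j$, so $S(1)\subset\tilde S$. Hence $Z>0$, and there are at most $Z$ such evictions.

Suppose that $i$ is fetched with positive excess. Then $\xi_i(1)\le\xi_i(0)\le\theta^-$ and $i\in S(1)\setminus\tilde S$. Every $j\notin S(1)$ has $\xi_j(1)<\xi_i(1)\le\theta_j$, so $\tilde S\subset S(1)$. Hence $Z<0$, and there are at most $-Z$ such fetches.

The two cases exclude each other, which proves (a).

**(b)** $\mathbb EZ^2\le2u+2$.

Let $\varphi_i(s)=\mathbf 1\{\xi_i(1)>s\}-\mathbf 1\{\xi_i(0)>s\}$. It has mean zero for each fixed $s$. We have $Z=\sum_i\varphi_i(\theta_i)$, and $\sum_i\mathbb E\,\varphi_i(\theta_i)^2=2u$ by (3).

Fix $i\ne j$. Let $\theta'$ and $\theta''$ be the $M$-th and $(M-1)$-th largest of the other $K-2$ keys at time $0$. We put $\theta'=-\infty$ if $M=K-1$, and $\theta''=+\infty$ if $M=1$. Then $\theta_i$ is the median of $\theta'$, $\xi_j(0)$ and $\theta''$. The same holds with $i$ and $j$ interchanged.

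For $k\in\{i,j\}$ put
$$
I_k(t)=\mathbf 1\{\theta'<\xi_k(t)<\theta_k\},\qquad \Delta_k=\varphi_k(\theta_k)-\varphi_k(\theta')=I_k(0)-I_k(1).
$$
Conditioning on all contents other than $j$ gives $\mathbb E[\varphi_i(\theta')\varphi_j(\theta_j)]=0$. Conditioning on all contents other than $i$ gives $\mathbb E[\Delta_i\varphi_j(\theta')]=0$. Therefore
$$
\mathbb E[\varphi_i(\theta_i)\varphi_j(\theta_j)]=\mathbb E[\Delta_i\Delta_j]\le\mathbb E[I_i(0)I_j(0)]+\mathbb E[I_i(1)I_j(1)].
$$

The first term vanishes, since $I_i(0)=1$ forces $\xi_i(0)<\xi_j(0)$ and $I_j(0)=1$ forces the reverse.

The second term is at most the probability that $\xi_i(1)$ and $\xi_j(1)$ both lie in $(\theta',\theta'')$. By independence and stationarity, this equals the probability that $\xi_i(0)$ and $\xi_j(0)$ both lie there. That is the event that $i$ and $j$ occupy ranks $M$ and $M+1$ at time $0$, in some order. Exactly two ordered pairs do so. Hence the cross terms sum to at most 2. ∎

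## F Proofs of Theorem 1 and Corollary 1

*Theorem 1.* By stationarity and Lemma 4,
$$
v^{\rm cl}-(1-\beta)Md=m+\beta dh\le m+2\beta du\le\ell+\beta du. \tag{4}
$$
Next apply (2) to the clipped index policy. The excesses at time $0$ total at most $Md$, and the later ones are stationary. So Lemma 5 gives
$$
v^{\rm cl}-(1-\beta)Md\le\ell+\beta d\sqrt{2u+2}.
$$
By Lemmas 3 and 4, $\beta du\le\ell\le v^*$ and $u\le M$. Thus $\beta d\sqrt{2u+2}$ is at most both $\sqrt{2d(v^*+d)}$ and $d\sqrt{2M+2}$. The three bounds follow. ∎

*Corollary 1, first part.* Define $m,h,u,\ell$ from the indices for fetching cost $2d$. Lemmas 3 and 4, applied with $2d$, give
$$
m+2\beta du\le\ell\le v^\pi_{\rm miss}+2v^\pi_{\rm fetch}.
$$
The true cost of the policy is $(1-\beta)Md+m+\beta dh$, and $h\le2u$.

*Corollary 1, second part.* Let $a_i$ be the actions of the clipped index policy. Let $b_i(t)=1$ from the first slot $t\ge0$ with $w_i(0,r_i(t))>0$ onwards, and $b_i(t)=0$ before it. Since $w_i(1,\cdot)\ge0$, Lemma 1 shows that $b_i$ solves the single content problem with $\lambda=0$. So it minimises $J_i$. The modified policy is $a_i\wedge b_i$.

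The function $(z,z')\mapsto(z-z')^+$ is submodular, and hence
$$
J_i(a_i\wedge b_i)+J_i(a_i\vee b_i)\le J_i(a_i)+J_i(b_i).
$$
As $J_i(a_i\vee b_i)\ge J_i(b_i)$, the modified policy costs at most $v^{\rm cl}$.

Each miss of $a_i\wedge b_i$ is a miss of $a_i$ or of $b_i$. Each of its fetches is a fetch of $b_i$, or a fetch of $a_i$ at a time $t\ge1$. So its cost is also at most
$$
m+\beta dh+(1-\beta)\sum_iJ_i(b_i).
$$
The first two terms total at most $2v^*$ by (4), and the last is at most $v^*$. ∎

## G Proof of Theorem 2

Fix $\gamma\in(0,1/(3M))$ and $\alpha>2$. Put $\rho=1-\gamma$, $\eta=\gamma/(3M)$ and $\chi(r)=\mathbf 1\{r\ge1\}$. Choose $R\ge1$ with $\rho^{R+1}<\eta/2$. We take $\beta=1-d^{-2}$ and let $d\to\infty$ after all other constants have been fixed.

**Regular contents.** For $1\le j\le M$ let
$$
\alpha_j=\alpha+(M-j)\eta,\qquad \bar c_j=\alpha_j+\rho,\qquad p_j=\rho q_j,\qquad 0<q_j\le\gamma/3 .
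$$
Let $C_1\equiv\bar c_1$, and let $C_j=\alpha_j+\chi$ for $j\ge2$. The stationary law of each walk is $\mu(r)=\gamma\rho^r$. The cost $c_j$ is nondecreasing, has mean $\bar c_j$ and takes values in $[\alpha,\alpha+2]$.

We choose the speeds recursively, starting with $q_1=\gamma/3$ and $n_1=0$. For $j\ge2$, pick $q_j\le\gamma/3$ with $n_{j-1}q_j\le\gamma$. The chain $(r_2,\dots,r_j)$ is irreducible and positive recurrent, since its components are independent, aperiodic and positive recurrent. So we can pick $n_j\ge n_{j-1}$ such that, with probability at least $1-\gamma$,
$$
\text{at some time in }[0,n_j]:\qquad r_j=0\ \text{ and }\ r_i\ge R\ \text{ for all }2\le i<j. \tag{5}
$$
Also, with probability at least $1-2\gamma$,
$$
r_j\ge1\ \text{ throughout }[0,n_{j-1}]. \tag{6}
$$
Let $\mathcal E$ be the event that (5) and (6) hold for all $j\ge2$, and let $n=n_M$. Then $\mathbb P(\mathcal E)\ge1-3M\gamma$. None of these choices depends on $d$.

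**The bursty content.** Content $K=M+1$ has
$$
p_K=(\alpha-2)/d,\qquad q_K=p_K/\gamma,\qquad C_K=B\chi,\qquad B=\alpha+3+\alpha/\gamma .
$$
For large $d$ we have a random walk instance.

**Bounds on the indices.** We claim that for large $d$, and for both values of $a$:

1. All indices of regular contents lie in $[\alpha-1,\alpha+2]$, and $\bar c_1-\eta<w_1(a,r)\le\bar c_1$.
2. For $2\le j\le M$, $\ w_j(1,r)>\bar c_1$ when $r\ge1$.
3. For $2\le j\le M$, $\ w_j(a,0)\le\bar c_j$.
4. For $2\le j\le M$, $\ w_j(a,r)>\bar c_j-\eta$ when $r\ge R$.
5. $w_K(a,0)<\alpha-1$, and $w_K(a,r)>\alpha+2$ when $r\ge1$.

*Claim 1.* Apply Lemma 1(3) with $f\equiv d$ and with $f\equiv0$. For any content with bounded cost this gives
$$
\inf c-1/d\le w(0,r)<w(1,r)\le\sup c, \tag{7}
$$
since $(1-\beta)d=1/d$. The claim follows.

*Claim 2.* For $r\ge1$,
$$
w_j(1,r)\ge c_j(r)\ge\alpha_j+1-q_j\ge\bar c_j+2\gamma/3>\bar c_1 .
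$$

*Claim 3.* Let $f(r)=r/q_j-\chi(r)$. Then $f\ge0$, $f(0)=0$ and $T_jf-f=\rho-T_j\chi=\bar c_j-c_j$. Hence $H_{\bar c_j}f\le f$, and Lemma 1(3) applies.

*Claim 4.* Let $\hat c$ be the $\mu$-mean of $c_j$ conditioned on $r\le R$. Since $c_j-\alpha_j$ lies in $[0,1]$ and has mean $\rho$,
$$
\hat c\ge\bar c_j-\rho^{R+1}>\bar c_j-\eta/2 .
$$
Define $f(r)=d$ for $r\ge R$, and
$$
f(r+1)-f(r)=\frac1{p_j\mu(r)}\sum_{s\le r}\mu(s)\big(\hat c-c_j(s)\big),\qquad 0\le r\le R .
$$
The right side vanishes at $r=R$, so the definition is consistent. The increments are nonnegative because $c_j$ is nondecreasing, and they do not depend on $d$. Hence $0\le f\le d$ for large $d$.

Using $q_j\mu(r)=p_j\mu(r-1)$, we get $T_jf-f=\hat c-c_j$ on $r\le R$. On $r>R$ we have $T_jf-f=0\ge\hat c-c_j$. It follows that $H_\lambda f\ge f$ for $\lambda=\hat c-1/d$. Lemma 1(3) gives the claim once $1/d<\eta/2$.

*Claim 5.* Let $f=d\chi$. For $\lambda=p_K(B+d)$ we have $H_\lambda f\le f$, and this $\lambda$ tends to $\alpha-2$. For $\lambda=(1-q_K)(B+\beta d)-d$ we have $H_\lambda f\ge f$, and this $\lambda$ tends to $B-(\alpha-2)/\gamma>\alpha+2$. Apply Lemma 1(3) to each.

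**Fetches during a burst.** By Claims 1 and 5, the Whittle index policy leaves out exactly one content in each slot. It is Content $K$ when $r_K=0$. Otherwise it is the regular content with the lowest index.

Suppose that $r_K(t-1)=0$ and $r_K(t)=1$ for some $t\ge1$. Let $t+\tau$ be the next time at which $r_K=0$. Suppose also that $\tau>n$ and that $\mathcal E$, shifted by $t$, occurs. We show that every regular content is left out at some time in $[t,t+n]$.

All regular contents are cached at time $t-1$. By (6) and Claims 1 and 2, a regular Content $k\ge2$ keeps an index above that of Content 1 throughout $[t,t+n_{k-1}]$. It therefore stays cached during this period. In particular, Content 1 is left out at time $t$.

Now let $j\ge2$, and consider the time in $[t,t+n_j]$ supplied by (5). The regular contents $k>j$ are still cached, since $n_{k-1}\ge n_j$. By Claims 1 and 4, each $i<j$ has an index greater than $\bar c_i-\eta\ge\bar c_j$. By Claim 3, the index of $j$ is at most $\bar c_j$. So Content $j$ is left out.

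At time $t+\tau$ all regular contents are cached again, and Content $K$ was fetched at time $t$. Thus at least $M+1$ fetches occur in $[t,t+\tau]$. These intervals are disjoint for different bursts.

**Costs.** A burst starts at $t$ with probability $(1-\gamma)p_K$. Its length satisfies $\mathbb P(\tau\le n)\le nq_K$ and $\mathbb E\tau=1/(q_K-p_K)=O(d)$. Therefore
$$
\mathbb E[\beta^\tau;\ \tau>n]\ \ge\ 1-nq_K-(1-\beta)\,\mathbb E\tau\ \longrightarrow\ 1 .
$$
Content $K$ is independent of the regular contents, and $dp_K=\alpha-2$. Summing over $t\ge1$ gives
$$
\liminf_{d\to\infty}v^W\ \ge\ (M+1)(\alpha-2)(1-\gamma)(1-3M\gamma).
$$
On the other hand, caching everything except Content 1 forever shows that $v^*\le\alpha+2+M/d$. Also $(1-\beta)Md=M/d\to0$. Taking $\gamma$ small, $\alpha$ large and then $d$ large proves the first part.

**Interval policies.** Take the above instance for cache size 1. By Claims 1 and 5, the intervals of its two contents are disjoint in every slot, and the upper one consists of positive numbers.

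Add $M-1$ contents with constant cost $B+2$, and enlarge the cache to $M$. By (7), their intervals lie above those of the two original contents. So every interval policy keeps the added contents permanently, and it uses the remaining place exactly as the Whittle index policy did.

As $d\to\infty$, the cost of every such policy is therefore at least $2(\alpha-2)(1-\gamma)(1-3\gamma)-o(1)$. We still have $v^*\le\alpha+2+M/d$. Taking $\gamma$ small, $\alpha$ large and then $d$ large proves the second part. ∎
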